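# Non-uniqueness of L1-norm Ranking on Random Graphs with Continuous Noise

Claude

*Autonomous unpublished manuscript*

## Introduction

L1-norm ranking estimates scores from pairwise differences by least absolute deviations [2, 3, 4]. Xiong, Cheng and Yao [1] give conditions under which it recovers the scores exactly on Erdős–Rényi graphs despite outliers. When Gaussian noise is also present, they solve the dual flow problem and refit by least squares on the unsaturated edges, those with $|\xi_{ij}|<1$. Which edges are these, and do they determine a ranking?

The answer depends on the law of the optimal basis of a degenerate linear program. Koenker and Bassett [5] characterize this basis, and Knight [6] finds its limit law for a fixed number of parameters. Here there are $n-1$ parameters and fewer than $n^2/2$ observations. Optimal bases are uniform spanning trees when the supplies are drawn uniformly from a zonotope [7, 8], but in ranking the supplies are zero. A local resemblance to uniform trees is known for a different problem, the minimum arborescence [9]. We know of no earlier asymptotic result on the unsaturated edges or on the dimension of the set of L1 rankings.

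In this report the noise has a fixed symmetric density with a smooth maximum at zero and exponential tails, as in the noisy model of [1]. The unsaturated edges then form a forest governed by the *parities* of the degrees. On every connected graph with large, comparable degrees, we show that the set of L1 rankings has dimension linear in $n$, and we compute the constant. The dimension is about $0.3608\,n$ on regular graphs of large odd degree. On $G(n,q)$ with fixed $0<q<1$, the forest is asymptotically a uniform random tree with each edge kept by a fair coin. The refit therefore splits into about $n/2$ unrelated pieces.

## Primal vs. Dual L1-norm Ranking

Let $G=(V,E)$ be a simple connected graph with $n$ vertices and degrees $d_v$. Orient its edges and put $\nabla h_e=h_i-h_j$ for $e=(i,j)$. For $A\subseteq E$, define $\operatorname{div}_A$ by $\langle\operatorname{div}_A\xi,h\rangle=\sum_{e\in A}\xi_e\nabla h_e$, and let $L_A=\operatorname{div}_A\nabla$ be the Laplacian.

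Potentials vanish at a fixed root $o$, and a *reduced* matrix has row and column $o$ deleted. The reduced $L_A$ has determinant $\tau(A)$, the number of spanning trees. The two problems are

$$\text{(L1):}\quad\min_\theta\sum_{e}|\nabla\theta_e-x_e|,\qquad\qquad \text{(Dual):}\quad\max\Big\{\sum_e x_e\xi_e:\ \operatorname{div}_E\xi=0,\ |\xi_e|\le1\Big\}.$$

Let $\Delta$ be the dimension of the polytope of minimizers of (L1). Let $F=\{e:|\xi_e|<1\}$ at the dual optimum.

**Continuous Perturbation Model.** Let $x_e=\nabla\theta^\circ_e+\varepsilon_e$, where the $\varepsilon_e$ are independent with a fixed density $f$. Throughout, $f$ is even, has a finite exponential moment, and satisfies

$$f\le f(0),\qquad f(t)=f(0)-bt^2+O(t^4)\quad(t\to0).$$

This covers $N(0,\sigma^2)$ noise plus a $U(-L,L)$ outlier added with probability $1-p$, for any fixed $p$, $L$ and $\sigma>0$.

For an edge $e$ of a spanning tree $T$, let $S_e$ be the side of $T-e$ not containing $o$. Write $\partial S$ for the set of edges of $G$ leaving $S$. The following elementary fact specializes the optimality condition of [5].

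**Proposition 1** Almost surely:

1. Exactly one minimizer $\theta^*$ has the least sum of coordinates. The edges it fits exactly form a spanning tree $T^*$.
2. The dual optimum is unique, and $F=\{e\in T^*:|\partial S_e|\text{ is odd}\}$.
3. The affine hull of the minimizers is $\{\theta:\nabla\theta=x\text{ on }F\}$. In particular $\Delta=n-1-|F|$.

**Remark 1** Least squares on $F$ thus has zero residual, and its solutions form this whole affine space. It determines the scores only when (L1) already has a unique solution. If all degrees are even, then $F$ is empty. These statements concern the exact dual optimum; a numerical solver may leave more edges unsaturated.

## A Theory of Probabilistic Non-uniqueness

**Theorem 1 [Dimension]** Fix $0<\gamma\le1$. Let $G$ be connected with all degrees in $[\gamma d,d]$, where $d\to\infty$. The equations

$$g_v=(-1)^{d_v}\exp\Big(\sum_{w\sim v}\frac{g_w-1}{d_w}\Big),\qquad v\in V,\tag{1}$$

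have a unique solution in $[-1,1]^V$. Put $\Delta_0=\sum_v(1+g_v)/2$. Then $\Delta_0\ge\gamma n/4$, and for every $t>0$ there is $c>0$ such that, for large $d$,

$$P(|\Delta-\Delta_0|>tn)\le e^{-cn}.$$

**Remark 2** No expansion is assumed, and $d$ may grow arbitrarily slowly. For $|\mu|\le1$, let $\Gamma(\mu)\in[-1,1]$ solve $\Gamma=\mu e^{\Gamma-1}$. On regular graphs of odd degree $g_v=\Gamma(-1)$, so $\Delta/n\to0.3607\ldots$. On the complete graph this is the limit for even $n$, whereas $\Delta=n-1$ for odd $n$.

**Theorem 2 [Random Graphs]** Let $G=G(n,q)$, with probabilities taken over both graph and noise.

(a) If $nq\ge(1+\kappa)\log n$ for a fixed $\kappa>0$, then

$$\frac{\Delta}{n}-\frac{1+\Gamma\big((1-2q)^{n-1}\big)}2\to0\quad\text{in probability.}$$

In particular, $\Delta/n\to1/2$ if also $n(1-q)\to\infty$.

(b) Let $q\in(0,1)$ be fixed. Up to $o(1)$ in total variation, $T^*$ is a uniform labelled tree and $F$ keeps each of its edges independently with probability $1/2$. Hence $d_{TV}\big(\Delta,\operatorname{Bin}(n-1,\tfrac12)\big)\to0$.

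Both theorems come from bounds on the law of $T^*$.

**Theorem 3 [Upper Bound]** Under the hypotheses of Theorem 1, uniformly over spanning trees $T$,

$$P(T^*=T)\le e^{o(n)}\prod_v d_v^{-1}\le \frac{e^{o(n)}}{\tau(G)}.$$

Let $R_e$ be the effective resistance across $e$ in $G$, and put $\beta=b/(4f(0)^3)$. The notation $\tilde O$ hides powers of $\log n$.

**Theorem 4 [Lower Bound]** Fix $\gamma,\kappa>0$. Suppose that all degrees are at most $d$, that $\lambda_2(L_G)\ge\gamma d$, and that $d\ge n^{1/2+\kappa}$. Then every spanning tree of maximum degree at most $\log n$ satisfies

$$P(T^*=T)\ge\frac1{\tau(G)}\exp\Big\{(1-\beta)\Big(\sum_{e\in T}R_e-\sum_{e\in E}R_e^2\Big)-\tilde O\Big(\frac n{d^2}\Big)\Big\}.\tag{2}$$

Consequently $T^*$ is within $O(\sqrt n/d)$ in total variation of a uniform spanning tree of $G$.

**Remark 3** The four theorems do not cover bounded degrees, such as the $5\times5$ image graph of [1], or noise with an atom at zero. Also, $\Delta$ measures dimension rather than diameter, so a large $\Delta$ does not mean that L1 ranking is inaccurate.

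## Proofs

By translation and scaling, assume $\theta^\circ=0$ and $f(0)=1/2$. Put $M(t)=2\int_0^tf$. Given a spanning tree $T$, write $H=E\setminus T$ and orient each $e\in T$ out of $S_e$.

### Proof of Proposition 1

Almost surely no cycle has zero signed noise sum, so the edges fitted by any potential form a forest. At an extreme minimizer this forest is connected. Otherwise a component avoiding $o$ could be shifted slightly in both directions, along which the objective is affine and hence constant.

Let $h$ fit a spanning tree $T$ exactly. Put $s_e=\operatorname{sign}(\nabla h_e-x_e)$ on $H$, and $\sigma_e=\langle\operatorname{div}_Hs,1_{S_e}\rangle$ on $T$. For small $t$, adding $\sum_{e\in T}t_e1_{S_e}$ to $h$ changes the objective by

$$\sum_{e\in T}(|t_e|+\sigma_et_e).$$

So $h$ is a minimizer exactly when all $|\sigma_e|\le1$. Since $\sigma_e$ is a sum of $|\partial S_e|-1$ signs, it is then $0$ on odd cuts and $\pm1$ on even cuts.

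The nearby minimizers are given by $t_e=0$ on odd cuts and $\sigma_et_e\le0$ on even cuts. Thus $h$ has the least coordinate sum exactly when $\sigma_e=-1$ on all even cuts, and it is then the only such minimizer. Complementary slackness gives $\xi=-s$ on $H$, and $\operatorname{div}_E\xi=0$ gives $\xi=\sigma$ on $T$. All three claims follow. ∎

Let $\sigma^T_e=-1$ on even cuts and $0$ on odd cuts, and put $y=\operatorname{div}_T\sigma^T$. We have shown that $T^*=T$ exactly when $\operatorname{div}_Hs=y$. Note that $|y_v|\le\deg_Tv$ and $y_v\equiv\deg_Hv\pmod 2$.

The map $h\mapsto(\nabla h_e)_{e\in T}$ preserves volume. Conditioning on $(x_e)_{e\in T}$, as in [5], gives

$$P(T^*=T,\ \theta^*\in A)=\int_A\prod_{e\in T}f(\nabla h_e)\;P_h(\operatorname{div}_Hs=y)\,dh.\tag{3}$$

Under $P_h$, the signs $s_e$ are independent with means $M(\nabla h_e)$.

### Proof of Theorem 3

Fix $0<\delta<1/4$. Constants in $O(\delta n)$ are absolute, and $d$ is large in terms of all fixed parameters. Put $\Upsilon=\prod_v(2/(\pi d_v))^{1/2}$.

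Part (a) below is a Pauling-type bound for orientations (compare [13, App. E.3]), proved with the low-rank device of mean-field theory [14]. Part (b) is a weighted form of Kostochka's estimate [12].

**Lemma 1** Let $H'\subseteq E$ omit at most $Kn\sqrt d$ edges, with $K$ fixed.

(a) Suppose $H'\subseteq H$, and independent signs on $H$ have variance at least $1-\delta$ on $H'$. Then $P(\operatorname{div}_Hs=y)\le e^{O(\delta n)}\Upsilon$.

(b) For any spanning tree $T$, the reduced matrix $L_{H'}+L_T/d$ has determinant at least $e^{-O(\delta n)}\prod_vd_v$.

*Proof.* Let $D=\operatorname{diag}(d_v)$ and $N=D^{-1/2}L_{H'}D^{-1/2}$. Then

$$\|N-I\|_F^2\le\frac{2Kn\sqrt d+n}{\gamma d}.$$

So the number $r$ of eigenvalues of $N$ below $1-\delta$ is $O_{K,\gamma,\delta}(n/\sqrt d)$. If $\Pi$ projects onto their eigenvectors, then $N\succeq(1-\delta)(I-\Pi)$.

(a) Put $z_v=e^{2i\varphi_v}$. A sign with variance at least $1-\delta$ has $|Ee^{its}|\le e^{-(1-\delta)(\sin^2t)/2}$. Fourier inversion bounds the probability by

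$$\pi^{-n}\int_{[0,\pi]^V}\exp\big(-\tfrac18(1-\delta)^2\|(I-\Pi)D^{1/2}z\|^2\big)\,d\varphi.$$

The ball of radius $\sqrt{nd}$ in the complex range of $\Pi$ has a $\delta\sqrt n$-net of size at most $(3\sqrt d/\delta)^{2r}=e^{o(n)}$. For the net point $w$ nearest to $\Pi D^{1/2}z$,

$$\|(I-\Pi)D^{1/2}z\|^2\ge\|D^{1/2}z-w\|^2-\delta^2n.$$

Sum over $w$. Each resulting integral factors over the vertices. Uniformly in $m\in\mathbb C$, for large $a$,

$$\frac1\pi\int_0^\pi e^{-a|e^{2i\varphi}-m|^2/8}d\varphi\le(1+O(\delta))\sqrt{\frac2{\pi a}}.$$

To see this, write $|e^{2i\varphi}-m|^2=(1-|m|)^2+4|m|\sin^2(\varphi-\varphi_0)$. Use the first term if $|m|\le1-\delta$, and Laplace's method otherwise. Taking $a=(1-\delta)^2d_v$ proves (a).

(b) Let $\mu_1\le\dots\le\mu_{n-1}$ be the eigenvalues of the reduced $L_T$. Their product is $1$. Each principal minor of order $n-1-r$ counts certain forests obtained by deleting $r$ edges of $T$, so it is at most $\binom nr$. The sum of these minors is at least $\mu_{r+1}\cdots\mu_{n-1}$. Hence $\mu_1\cdots\mu_r\ge\binom nr^{-2}$.

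The $j$th smallest eigenvalue of the reduced $D^{-1/2}(L_{H'}+L_T/d)D^{-1/2}$ is at least $\mu_j/d^2$. By interlacing, it is also at least $1-\delta$ when $j>r$. Its determinant is therefore at least $(1-\delta)^nd^{-2r}\binom nr^{-2}=e^{-O(\delta n)}$. Multiply by $\prod_{v\ne o}d_v$ and use $d_o=e^{o(n)}$. ∎

**Step 1: most gradients are small.** Since $f$ is positive near $0$ and has an exponential moment, there is $\lambda>0$ with $P(|\varepsilon_e|>t)\le e^{-4\lambda t}$ for all $t\ge0$. Put $\rho(t)=\lambda|t|(1-e^{-2\lambda|t|})$. With $t=|\nabla h_e|$,

$$E_he^{-\lambda s_e\nabla h_e}\le e^{-\lambda t}\big(1+\tfrac12e^{-4\lambda t}(e^{2\lambda t}-1)\big)\le e^{-\rho(t)}.$$

If $\operatorname{div}_Hs=y$, then $\sum_Hs_e\nabla h_e=\langle y,h\rangle\le\sum_T|\nabla h_e|$. Markov's inequality and (3) give

$$E\big[e^{\sum_E\rho(\nabla\theta^*_e)};\,T^*=T\big]\le\big(Ee^{2\lambda|\varepsilon_e|}\big)^{n-1}\le2^n.$$

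Call $h$ *good* if $\sum_E\rho(\nabla h_e)\le n\sqrt d$. There are at most $\prod_vd_v\le d^n$ spanning trees, so

$$P(\theta^*\text{ is not good})\le(2d)^ne^{-n\sqrt d}\le d^{-n}.\tag{4}$$

Choose $0<\delta_0\le\delta$ with $2f\ge1-\delta$ on $[-\delta_0,\delta_0]$. For good $h$, the set $H_h=\{e\in H:|\nabla h_e|\le\delta_0\}$ omits $O_\delta(n\sqrt d)$ edges of $G$.

**Step 2: a pointwise bound.** Define

$$\Phi(h)=\operatorname{div}_HM(\nabla h)+d^{-1}\operatorname{div}_TM(\nabla h)-y.$$

Let $u$ solve $L_Gu=\Phi(h)$, and put $Q=\langle\Phi(h),u\rangle=\sum_E(\nabla u_e)^2$. Since $|M|\le1$,

$$\langle u,\operatorname{div}_HM(\nabla h)-y\rangle\ge Q-\frac{n+Q}{2d}.$$

Let $\tilde P$ be $P_h$ tilted by $e^{-\langle u,\operatorname{div}_Hs\rangle}$. Hoeffding's lemma gives

$$P_h(\operatorname{div}_Hs=y)\le e^{-Q/2+(n+Q)/(2d)}\,\tilde P(\operatorname{div}_Hs=y).$$

Let $h$ be good. If $Q\le n\sqrt d$, apply Lemma 1(a) to the edges of $H_h$ with $|\nabla u_e|\le\delta$. Their tilted means have absolute value at most $2\delta$, because $M$ and $\tanh$ are 1-Lipschitz. If $Q>n\sqrt d$, use $\tilde P\le1$ and $e^{-\delta Q/4}\le\Upsilon$. In both cases,

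$$P_h(\operatorname{div}_Hs=y)\le e^{O(\delta n)}\,\Upsilon\,e^{-(1-\delta)Q/2}.\tag{5}$$

**Step 3: change of variables.** Regard $\Phi$ as a Lipschitz map of $\mathbb R^{V\setminus o}$. Discarding a null set, we may restrict (3) to those $h$ for which $M'(\nabla h_e)=2f(\nabla h_e)$ on $E$ and this number is positive on $T$.

On this set $\Phi$ is injective. Indeed, $\langle\Phi(h)-\Phi(h'),h-h'\rangle$ is a sum of nonnegative edge terms, and the terms on $T$ all vanish only if $h=h'$.

The Jacobian $J(h)$ is a reduced Laplacian determinant, with weights $2f(\nabla h_e)$ on $H$ and $2f(\nabla h_e)/d$ on $T$. Expand it by the matrix-tree theorem and keep the trees inside $H_h\cup T$. Using $2f\le1$ and Lemma 1(b), we get for good $h$

$$J(h)\ge e^{-O(\delta n)}\prod_{e\in T}2f(\nabla h_e)\prod_vd_v.$$

Insert this and (5) in (3), and integrate in the variable $\Phi$. The integral is Gaussian, and we obtain

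$$P(T^*=T,\ \theta^*\text{ good})\le e^{O(\delta n)}\,2^{-n}\,\Upsilon\,(2\pi)^{n/2}\tau(G)^{1/2}\prod_vd_v^{-1}\le e^{O(\delta n)}\prod_vd_v^{-1}.$$

Add (4) and let $\delta\downarrow0$. ∎

### Proof of Theorem 1

The branching process and the comparison with independent parents come from the theory of uniform spanning trees [10, 11]. Put $\chi_v=(-1)^{d_v}$ and $\chi(S)=\prod_{v\in S}\chi_v=(-1)^{|\partial S|}$.

**The equations.** Let $\mathcal T_v$ be a branching process started from type $v$. An individual of type $u$ has, independently for each $w\sim u$, a Poisson$(1/d_w)$ number of children of type $w$. For any vector $a$,

$$\sum_v\sum_{w\sim v}a_w/d_w=\sum_wa_w.\tag{6}$$

Let $p_j$ be the probability that generation $j$ is nonempty, averaged over $v$. By (6) and concavity, $p_{j+1}\le1-e^{-p_j}$. Thus $p_j\to0$ uniformly in $G$, and each $\mathcal T_v$ is almost surely finite. Each generation has expected size $1$ on average over $v$, so

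$$\frac1n\sum_vP(|\mathcal T_v|>k)\le p_j+j/k.\tag{7}$$

Set $g_v=E\chi(\mathcal T_v)$, counting types with multiplicity, and let $\Psi$ be the map on the right of (1). Conditioning on the first generation gives $\Psi g=g$.

More generally, $(\Psi^ja)_v$ is the expected product of $\chi$ over the generations before $j$ and of $a$ over generation $j$. Hence

$$\|\Psi^ja-g\|_1\le2np_j\qquad(a\in[-1,1]^V),\tag{8}$$

which proves uniqueness.

Now take $a_v=\sum_{w\sim v}(1-g_w)/d_w\in[0,2/\gamma]$. Then $1+g_v\ge1-e^{-a_v}\ge a_v/(1+a_v)\ge\gamma a_v/3$. Summing and using (6) gives $\Delta_0\ge\gamma(n-\Delta_0)/3$. So $\Delta_0\ge\gamma n/4$.

**Concentration.** Let each $v\ne o$ independently choose a uniform neighbour as its parent. Every spanning tree, directed toward $o$, arises with probability $\prod_{v\ne o}d_v^{-1}$. By Theorem 3, an event is at most $e^{o(n)}$ times as likely for $T^*$ as for this random map.

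Let $S_v$ consist of $v$ and its descendants under the map. For fixed $k$, put

$$Y=\sum_{v\ne o}\chi(S_v)1_{\{|S_v|\le k\}},\qquad Y'=\#\{v\ne o:|S_v|>k\}.$$

Deleting one arc can affect only the summands at the first $k$ vertices of the forward orbit of its head. So changing one parent changes $Y$ and $Y'$ by at most $4k$. By McDiarmid's inequality, deviations of order $n$ from their means have probability $e^{-\Omega(n)}$.

To find the means, explore $S_v$ breadth first, stopping if more than $k$ vertices are found. An undiscovered neighbour $w\ne o$ joins with conditional probability $1/d_w+O(k/d^2)$. At most $k+1$ neighbours are excluded at each step. The exploration therefore couples with $\mathcal T_v$, with failure probability $O(k^2/d)$.

By (7), we can fix $k$ so that, for large $d$, both $EY'$ and $|EY-\sum_vg_v|$ are at most $tn/4$. For $T^*$, Proposition 1 gives $|2\Delta-(n-1)-Y|\le Y'$. Transferring the deviation bounds to $T^*$ finishes the proof. ∎

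### Proof of Theorem 2(a)

With high probability $G$ is connected and its degrees lie between constant multiples of $nq$, so Theorem 1 applies. Let $A$ be the adjacency matrix. Bernstein's inequality and a union bound over sign vectors give

$$\max_{a,a'\in[-1,1]^V}|\langle a',(A-q11^\top)a\rangle|=o(n^2q).$$

In particular $\sum_v|d_v-nq|=o(n^2q)$. Writing $\bar a$ for the average of $a$, we get, uniformly over $a\in[-1,1]^V$,

$$\sum_v\Big|\sum_{w\sim v}\frac{a_w}{d_w}-\bar a\Big|=o(n).\tag{9}$$

We have $E\chi_v=\mu:=(1-2q)^{n-1}$. Distinct vertices have covariance $(1-2q)^{2n-4}(1-(1-2q)^2)=O(1/n)$, so $\bar\chi=\mu+o_P(1)$.

Put $\hat g_v=\chi_ve^{\Gamma(\mu)-1}$. Its average is $\Gamma(\mu)+o_P(1)$, and (9) gives $\|\Psi\hat g-\hat g\|_1=o_P(n)$. By (6), $\Psi$ does not increase $\ell^1$ distances on $[-1,1]^V$. Hence (8) gives $\|\hat g-g\|_1\le2np_j+o_P(n)$ for each fixed $j$. Let $j\to\infty$. ∎

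### Proof of Theorem 4

Fix $T$ with maximum degree at most $\log n$. Then $L_T\preceq2(\log n)I$, so

$$(1-\tilde O(1/d))L_G\preceq L_H\preceq L_G.$$

Thus $H$ has spectral gap at least $\gamma d/2$ and minimum degree at least $\gamma d/4$. Its effective resistances are $O(1/d)$ and agree with those of $G$ up to a factor $1+\tilde O(1/d)$. Also,

$$\tau(H)/\tau(G)=\det(I-L_G^+L_T)\le\exp\Big(-\sum_TR_e\Big).\tag{10}$$

In this proof, let $u$ solve $L_Hu=y$. Up to a constant, $u=(2d)^{-1}\sum_{j\ge0}W^jy$, where $W=I-L_H/(2d)$ is stochastic. Since $\|W^jy\|_\infty\le(\log n)\min\{1,\sqrt n(1-\gamma/4)^j\}$, we have $\|u\|_\infty=\tilde O(1/d)$.

Write $\mathcal R=\sum_ER_e^2$ and $K_H=(2\pi)^{(n-1)/2}\tau(H)^{-1/2}$. The Gaussian density $K_H^{-1}\exp(-\frac12\sum_H(\nabla Z_e)^2)$ gives mass $1-n^{-\omega(1)}$ to the symmetric set

$$B=\{Z:|Z_i-Z_j|\le d^{-1/2}\log n\text{ for all }i,j\}.$$

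Under this density, the variance of $\nabla Z_e$ is the effective resistance in $H$. Apply Jensen's inequality conditionally on $B$. For fixed $a_1,a_2$ and any odd polynomial $U$, it gives

$$\int_Be^{-\frac12\sum_H(\nabla Z)^2-a_1\sum_H(\nabla Z)^4-a_2\sum_T(\nabla Z)^2+U(Z)}dZ\ \ge\ K_H\,e^{-3a_1\mathcal R-a_2\sum_TR_e-\tilde O(n/d^2)}.\tag{11}$$

The next lemma is a one-sided variant of the orientation counts of McKay [15] and Isaev, Iyer and McKay [16]. It allows biases that are not of Bradley–Terry form.

**Lemma 2** Let independent signs on $H$ have means $m_e=\tilde O(1/d)$, with $\|\operatorname{div}_Hm-y\|_\infty=\tilde O(d^{-1/2})$. Then

$$P(\operatorname{div}_Hs=y)\ge\pi^{-(n-1)}K_H\,e^{-\mathcal R/4-\tilde O(n/d^2)}.$$

*Proof.* The probability equals

$$\pi^{-(n-1)}\int_{(\mathbb R/\pi\mathbb Z)^{V\setminus o}}e^{-i\langle y,\varphi\rangle}\prod_H(\cos\nabla\varphi_e+im_e\sin\nabla\varphi_e)\,d\varphi.$$

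Each edge factor has modulus between $|\cos\nabla\varphi_e|$ and $e^{-(\sin^2\nabla\varphi_e)/4}$. Let $I_0$ be the integral of the modulus of the integrand, and $\nu$ the corresponding probability measure. Since $\log\cos t=-t^2/2-t^4/12+O(t^6)$, (11) gives

$$I_0\ge K_He^{-\mathcal R/4-\tilde O(n/d^2)}\ge e^{-O(n\log n)}.$$

It remains to show that the phase costs only a factor $1-\tilde O(n/d^2)$.

*Localization.* The measure $\nu$ depends only on differences, so we may temporarily let $\varphi_o$ vary too. By the bound on $I_0$, we have $\sum_H\sin^2\nabla\varphi_e=O(n\log n)$ except with probability $e^{-n}$.

Fix a small $\alpha\le\pi/32$, and put $k=n\log^2n/d=o(d)$. Apply the spectral gap inequality to $(e^{2i\varphi_v})_v$. It shows that all but $k$ coordinates then lie within $\alpha$ of a common point.

Condition on the coordinates other than $v$, and suppose they have such a centre $\psi_v$. At distance at least $\pi/16$ from $\psi_v$, the unnormalized conditional density of $\varphi_v$ is at most $e^{-cd}$, with $c$ independent of $\alpha$. Its integral within $\alpha$ of $\psi_v$ is at least $2\alpha\exp(-4\alpha^2d-O_\alpha(k))$, by Jensen's inequality and the integrability of $\log|\cos|$.

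Choose $\alpha$ with $4\alpha^2<c/2$ and take a union bound over $v$. Any two centres are within $2\alpha$ of each other. Restoring $\varphi_o=0$, we find that the convex set

$$\mathcal C=\{\varphi:|\varphi_i-\varphi_j|\le\pi/4\text{ for all }i,j\}$$

has $\nu$-measure $1-e^{-\Omega(d)}$.

*Phase.* On $\mathcal C$, the density of $\nu$ is even and its negative logarithm has Hessian at least $L_H/2$. The Brascamp–Lieb inequality [17] therefore gives, under $\nu(\cdot\mid\mathcal C)$,

$$\operatorname{Var}\Theta\le2E\langle\operatorname{grad}\Theta,L_H^+\operatorname{grad}\Theta\rangle$$

for smooth functions $\Theta$ of the differences. In particular $E(\nabla\varphi_e)^2=O(1/d)$.

The phase $\Theta=\sum_H\arctan(m_e\tan\nabla\varphi_e)-\langle y,\varphi\rangle$ is odd. Its gradient is

$$\operatorname{div}_Hm-y+\operatorname{div}_H\omega,\qquad \omega_e=O(|m_e\nabla\varphi_e|).$$

Since $\langle\operatorname{div}_H\omega,L_H^+\operatorname{div}_H\omega\rangle\le\|\omega\|_2^2$, we get $E\Theta^2=\tilde O(n/d^2)$. Now use $\cos\Theta\ge1-\Theta^2/2$. ∎

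**The integral over $h$.** Restrict (3) to $h=u+Z$ with $Z\in B$. Put $\zeta_e=\operatorname{artanh}M(\nabla h_e)$ and $\eta_e=\zeta_e-\nabla Z_e$. Let $P^\eta$ give independent signs with means $\tanh\eta_e$. Then

$$P_h(\operatorname{div}_Hs=y)=e^{\langle y,Z\rangle}\prod_H\frac{\cosh\eta_e}{\cosh\zeta_e}\;P^\eta(\operatorname{div}_Hs=y).$$

We have $M(t)=t-\beta t^3/3+O(t^5)$. Suppressing the edge index,

$$\begin{aligned}
\eta&=\nabla u+\tfrac{1-\beta}3(\nabla Z)^3+\tilde O(d^{-2}),\\
\log\cosh\eta&=\tfrac12(\nabla u)^2+\tfrac{1-\beta}3\nabla u(\nabla Z)^3+\tilde O(d^{-3}),\\
\log\cosh\zeta&=\tfrac12(\nabla u+\nabla Z)^2+(\tfrac14-\tfrac\beta3)\big((\nabla Z)^4+4\nabla u(\nabla Z)^3\big)+\tilde O(d^{-3}),\\
\log2f(\nabla h)&=-\beta(\nabla Z)^2-2\beta\nabla u\nabla Z+\tilde O(d^{-2}).
\end{aligned}$$

By the first line and $L_Hu=y$, Lemma 2 applies to $P^\eta$, uniformly in $Z\in B$.

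Sum the next two lines over $H$ and the last over $T$. The errors total $\tilde O(n/d^2)$. The terms $(\nabla u)^2$ cancel, and $\sum_H\nabla u\nabla Z$ cancels $\langle y,Z\rangle$. What remains has the form (11), with $a_1=1/4-\beta/3$ and $a_2=\beta$. Therefore

$$P(T^*=T)\ge(2\pi)^{-(n-1)}K_H^2\exp\Big(-(1-\beta)\mathcal R-\beta\sum_TR_e-\tilde O(n/d^2)\Big).$$

The prefactor is $1/\tau(H)$, so (10) proves (2).

**Total variation.** For a uniform spanning tree $T$, the transfer-current theorem [18] gives $P(e\in T)=R_e$ and $P(A\subseteq T)\le\prod_{e\in A}R_e$. Since $R_e\le2/(\gamma d)$, we have $P(\deg_Tv\ge\ell)\le(2/\gamma)^\ell/\ell!$. So the degree restriction fails with probability $n^{-\omega(1)}$.

Also, $X=\sum_TR_e-\mathcal R$ has mean zero and variance at most $\sum_ER_e^3=O(n/d^2)$. By (2),

$$d_{TV}=\sum_T\Big(\frac1{\tau(G)}-P(T^*=T)\Big)_+\le|1-\beta|\,E|X|+\tilde O(n/d^2)=O(\sqrt n/d).\qquad∎$$

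### Proof of Theorem 2(b)

With high probability $\lambda_2(L_G)\ge nq/2$. Theorem 4 then lets us replace $T^*$ by a uniform spanning tree $T$ of $G$.

Put $N=\binom n2$ and condition on the number $m$ of edges. Janson [19] proves that $\operatorname{Var}\tau(G_{n,m})=o\big((E\tau(G_{n,m}))^2\big)$ when $m/N\to q\in(0,1)$. So, up to $o(1)$ in total variation, $(G,T)$ is uniform among pairs with $T\subseteq G$ and $|E|=m$. In that model $T$ is a uniform labelled tree, and $H$ is a uniform set of $m-n+1$ other pairs.

Now let $m\sim\operatorname{Bin}(N,q)$ again. By the local de Moivre–Laplace theorem, $m-n+1$ is within $o(1)$ in total variation of $\operatorname{Bin}(N-n+1,q')$, where $q'\to q$ matches the means. We may therefore take the edges of $H$ to be independent with probability $q'$.

With high probability $T$ has maximum degree at most $n/4$. For such $T$,

$$\sum_{0<|S|\le n/2}\big|E[\chi(S)\mid T]\big|\le\big(1+|1-2q'|^{n/4}\big)^n-1\to0.$$

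By Fourier inversion, $\chi$ is asymptotically uniform on the sign vectors with product $1$. The map $\chi\mapsto(\chi(S_e))_{e\in T}$ is a bijection from these vectors onto $\{\pm1\}^T$. Proposition 1 completes the proof. ∎
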